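# Hidden Confusion: Lower Bounds for Confusion Stable Multiclass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples per class a confusion stable algorithm, in the sense of Machart and Ralaivola, needs before a small empirical confusion matrix implies a small true one, in operator norm. With $Q$ classes of $n$ examples each, we construct a perfectly stable algorithm whose empirical confusion norm is at most $\alpha$ and whose true confusion norm is of order $\sqrt{\alpha Q/n}$. Its predictions on the training set are distributed exactly as those of a harmless classifier chosen without data, so no statistic of these predictions does better. A matching upper bound shows that, for arbitrary class sizes, the right requirement is that the $k$th smallest class have of order $k$ examples, for every $k$. The construction uses the truncated Weston–Watkins loss. We prove that it has no counterpart for losses whose entries do not involve the true label, as in the Lee–Lin–Wahba model: under the same definition of stability, order $\sqrt Q$ examples per class are then necessary and sufficient. The tool is a dimension-free matrix moment inequality in which two classes interact only through their mutual influence.

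## 1 Introduction

The confusion matrix of a multiclass predictor records which classes are mistaken for which. Machart and Ralaivola [1] proposed its operator norm as a learning objective. They adapted uniform stability [2] to this objective, under the name of *confusion stability*, and used matrix concentration [3] to bound the distance between the true matrix $\mathcal C$ and its empirical version $\widehat{\mathcal C}$. With $Q$ classes of $n$ examples each, their bound is of order $Q^{3/2}\sqrt{\ln Q/n}$. Its purpose is to justify minimizing $\|\widehat{\mathcal C}\|$, a strategy pursued in later work [4, 5].

Stability bounds have since been sharpened [6, 7]. The optimal scalar tail is now known [8, 9], and the upper bound extends to Hilbert spaces [9]. Applied row by row to a matrix of prediction probabilities, these results give the rate $\sqrt{Q/n}$, even in Frobenius norm. The PAC-Bayesian confusion bounds of [10, 5] also require $n$ to exceed a multiple of $Q$. Yet for a classifier chosen without data, $\|\widehat{\mathcal C}\|$ bounds $\|\mathcal C\|$ up to an error that does not depend on $Q$ at all. The scalar lower bounds of [8, 9] do not say where stable algorithms lie between these extremes.

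We settle this question, and the answer depends on the loss.

- For general losses, order $Q$ examples per class are necessary, even when the stability constant is zero. We identify the governing parameter for every profile of class sizes.
- For losses whose entries do not involve the true label, the threshold is of order $\sqrt Q$. This is below the range in which any of the bounds above is informative.

To our knowledge, both statements are new. The construction borrows the modular sum strategy of hat guessing games [11]. Parity rules have long served to defeat leave-one-out estimates of a scalar risk [12], but those rules are unstable. In our example the algorithm is perfectly stable, and each row of $\widehat{\mathcal C}$ is as reliable as a holdout estimate. The failure lies in how the rows align.

Section 2 fixes the setting. Section 3 states and proves the results. Section 4 draws the consequences for two multiclass SVMs, and Section 5 lists what remains open.

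## 2 Confusion Loss

### 2.1 Notation

The labels are $\mathcal Y=\{1,\dots,Q\}$, with $Q\ge3$. As in [1], we condition on the training labels $y_1,\dots,y_m$. The inputs $X_i$ are independent, and $X_i$ has law $P_{y_i}$. We write $P_qg$ for the mean of a function $g$ under $P_q$. Class $q$ has $m_q$ examples, and the classes are numbered so that
$$2\le m^*:=m_1\le m_2\le\dots\le m_Q .$$
Two functions of the class sizes govern our results:
$$\tau:=\max_q\frac q{m_q},\qquad \rho:=\Big(\sum_q\frac1{m_q^2}\Big)^{1/2}.$$
In the *balanced* case, where $m_q=n$ for all $q$, we have $\tau=Q/n$ and $\rho=\sqrt Q/n$.

A hypothesis is a map $h:\mathcal X\to\mathbb R^Q$, and $\ell_1,\dots,\ell_Q$ are nonnegative losses. The *loss row* $L(h,x,y)\in\mathbb R^Q$ has $j$th entry $\ell_j(h,x,y)$ for $j\ne y$, and $y$th entry zero. It is the only nonzero row of the loss matrix of [1]. For an algorithm $\mathcal A$ trained on the sample $\mathbf Z$, put $f_q(x):=L(\mathcal A_{\mathbf Z},x,q)$. The true and empirical confusion matrices have rows
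$$\mathcal C_q:=P_qf_q,\qquad \widehat{\mathcal C}_q:=\frac1{m_q}\sum_{i:y_i=q}f_q(X_i).$$

Throughout, rows are *normalized*: there are sets $\mathcal X_q$ with $P_q(\mathcal X_q)=1$ such that, for every sample and every $x\in\mathcal X_q$, the entries of $f_q(x)$ sum to at most one. This holds for ordinary confusion matrices. Any other bound on the sum reduces to it by scaling.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and
$$\|A\|_{\rm rms}:=(\mathbb E\|A\|^2)^{1/2}.$$
Rows are handled as column vectors, and $e_j$ is the $j$th basis vector. The operator $\mathbb E_q$ integrates over the training inputs of class $q$ only. The letter $K$ denotes an absolute constant that may change from line to line. We use the standard fact that $\|A\|\le\|A'\|$ when $0\le A\le A'$ entrywise.

### 2.2 Bounding the Norm versus Estimating the Matrix

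It is easy to make $\|\mathcal C-\widehat{\mathcal C}\|$ of order $\sqrt{Q/n}$: take a fixed classifier that sends half of every class to the same label. But both $\|\mathcal C\|$ and $\|\widehat{\mathcal C}\|$ are then of order $\sqrt Q$, so the learner is not misled. An elementary observation shows that fixed classifiers never mislead.

**Proposition 1.** *If $\mathcal A$ is constant, then $\|\mathcal C\|\le\|\widehat{\mathcal C}\|_{\rm rms}$. Moreover, with probability at least $1-\delta$,*
$$\|\mathcal C\|\le\|\widehat{\mathcal C}\|+\sqrt{\ln(1/\delta)/(2m^*)}.$$

*Proof.* The first claim is Jensen's inequality. For the second, take nonnegative unit vectors with $u^\top\mathcal Cv=\|\mathcal C\|$. Then $u^\top\widehat{\mathcal C}v$ is a sum of independent terms lying in $[0,u_{y_i}/m_{y_i}]$, and Hoeffding's inequality applies. ∎

Our question is how much of this survives when the classifier is learned by a stable algorithm.

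## 3 Deriving the Limits of Confusion Stability

### 3.1 Stability

**Definition 1 (Confusion stability [1]).** An algorithm is *$B$-confusion stable* if, for every sample $\mathbf z$ with at least two examples per class and every $i$,
$$\sup_{x\in\mathcal X}\big|L(\mathcal A_{\mathbf z},x,y_i)-L(\mathcal A_{\mathbf z^{\setminus i}},x,y_i)\big|\le B/m_{y_i},$$
where $\mathbf z^{\setminus i}$ is $\mathbf z$ without its $i$th example.

We allow $B=0$. Our examples satisfy Definition 1 as stated. Our upper bounds use only the following consequence:
$$\text{replacing one input of class $q$ moves $f_q(x)$ by at most $2B/m_q$, for every $x\in\mathcal X$.}\tag{1}$$

**Definition 2.** The losses are *label-free* if $\ell_j(h,x,y)=\phi_j(h,x)$ for all $j\neq y$, for some functions $\phi_j$.

The Lee–Lin–Wahba losses $(h_j(x)+\frac1{Q-1})_+$ [13] are label-free. So is the *probability loss* $\ell_j=h_j(x)$, where $h(x)$ is the distribution of the predicted label. The Weston–Watkins losses [14] are not label-free, and neither is their truncation, the *pairwise loss*
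$$\ell_j(h,x,y)=\min\{1,\,(1-h_y(x)+h_j(x))_+\}.$$

### 3.2 Lower Bound

The next theorem is our main result.

**Theorem 1 (Hidden confusion).** *Let $\alpha\in(0,1]$, and let the class sizes satisfy $\alpha m^*\ge24\ln Q$. There exist class distributions on a finite set, and a deterministic algorithm that is $0$-confusion stable for the pairwise loss, with the following properties.*

1. *$\mathcal C$ and $\widehat{\mathcal C}$ are the ordinary $0$–$1$ confusion matrices, with zero diagonal, of the learned classifier $\arg\max_jh_j$. The leave-one-out confusion matrix equals $\widehat{\mathcal C}$.*
2. *$\|\widehat{\mathcal C}\|_{\rm rms}\le\alpha$, whereas $\mathbb E\|\mathcal C\|\ge\sqrt{\alpha\tau}/44$.*
3. *If $\tau\ge7\alpha$, each of the events $\|\widehat{\mathcal C}\|\le\alpha$ and $\|\mathcal C\|\ge\sqrt{\alpha\tau}/88$ has probability at least $1-1/Q$.*
4. *There is a random hypothesis $h^0$, independent of the sample, whose true confusion matrix satisfies $\|\mathcal C^0\|_{\rm rms}\le\alpha$, and such that $(h^0(X_i))_{i\le m}$ and $(\mathcal A_{\mathbf Z}(X_i))_{i\le m}$ have the same law.*

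*Proof (Sketch).* The full argument is in Section 3.4. It rests on three ideas.

1. **Cells.** Split each class into about as many equally likely cells as it has examples. A constant fraction of the cells receives no example.
2. **Modular sums.** The label predicted on a cell is a sum of symbols read from the *other* classes. Occupied cells get independent uniform labels, while all empty cells with the same index get the same label.
3. **Alignment.** The empirical matrix sees only occupied cells and is spread out. The true matrix also sees the empty ones, whose errors accumulate in a few columns.

The last property rules out every bound computed from the training scores, and not only those based on $\|\widehat{\mathcal C}\|$.

**Corollary 1.** *In the setting of Theorem 1, let $\tau\ge7\alpha$. Let $U$ be a function of $(y_i,\mathcal A_{\mathbf Z}(X_i))_{i\le m}$ such that $\mathbb P(\|\mathcal C\|\le U)\ge1-\delta$ for all class distributions and all algorithms that are $0$-confusion stable for the pairwise loss. Then there are class distributions and a constant algorithm with $\|\mathcal C\|\le2\alpha$ for which*
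$$\mathbb P\big(U\ge\sqrt{\alpha\tau}/88\big)\ge 3/4-\delta-1/Q .$$

*Proof.* By property 3, the displayed event has probability at least $1-\delta-1/Q$ for the algorithm of Theorem 1. By property 4, the same holds for $h^0$. Markov's inequality gives $\mathbb P(\|\mathcal C^0\|>2\alpha)\le1/4$. Some value of $h^0$ therefore has both required properties. ∎

### 3.3 Matching Bounds

The parameter $\tau$ is the right one for every profile of class sizes.

**Theorem 2 (General losses).** *Every $B$-confusion stable algorithm satisfies*
$$\Big\|\big(\|\mathcal C\|-2\|\widehat{\mathcal C}\|\big)_+\Big\|_{L_2}\le K(\sqrt\tau+B\rho).$$
*In the balanced case, moreover,*
$$\big(\mathbb E\|\mathcal C-\widehat{\mathcal C}\|_F^2\big)^{1/2}\le\sqrt{2Q\|\widehat{\mathcal C}\|_{\rm rms}/n}+11B\rho .\tag{2}$$

For label-free losses, $\tau$ disappears.

**Theorem 3 (Label-free losses).** *Every algorithm that is $B$-confusion stable for label-free losses satisfies*
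$$\|\mathcal C\|_{\rm rms}\le2\|\widehat{\mathcal C}\|_{\rm rms}+K\big(\sqrt\rho+(1+B)\rho\big).$$
*In the balanced case, the term $\sqrt\rho$ can be omitted.*

Fix $B$ and the class sizes. Let $\Psi(\alpha)$ be the supremum of $\|\mathcal C\|_{\rm rms}$ over all losses, distributions and $B$-confusion stable algorithms with normalized rows and $\|\widehat{\mathcal C}\|_{\rm rms}\le\alpha$. Let $\Psi_{\rm free}(\alpha)$ be the same supremum over label-free losses.

**Corollary 2 (Sharp rates).** *Let $1\le B\le m^*$, $\alpha\in(0,1]$ and $\alpha m^*\ge24\ln Q$. In the balanced case, up to absolute constants,*
$$\Psi(\alpha)\asymp\alpha+\sqrt{\frac{\alpha Q}n}+\frac{B\sqrt Q}n,\qquad \Psi_{\rm free}(\alpha)\asymp\alpha+\frac{B\sqrt Q}n .$$
*For arbitrary class sizes, up to constants depending only on $\alpha$,*
$$\Psi(\alpha)\asymp1+\sqrt\tau+B\rho,\qquad\Psi_{\rm free}(\alpha)\asymp1+B\rho .$$

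*Proof.* The upper bounds follow from Theorems 2 and 3. Theorem 1 gives $\Psi(\alpha)\ge\sqrt{\alpha\tau}/44$.

The other terms come from two standard examples. Let $P_q$ be uniform on $\{q\}\times[0,1]$. At an input with first coordinate $q$, a loss row $\varepsilon e_j$ with $j\ne q$ and $\varepsilon\in[0,1]$ is produced by the scores $e_q+\varepsilon e_j$ under the pairwise loss, and by $(1-\varepsilon)e_q+\varepsilon e_j$ under the probability loss.

First, the constant rows $\alpha e_{q+1}$, with cyclic indices, give $\|\mathcal C\|=\|\widehat{\mathcal C}\|=\alpha$.

Second, consider memorization. At an input $x$ with first coordinate $q$, use the row $0$ if $q=Q$ or if $(x,q)$ is in the sample. Otherwise use $\min\{1,B/(m_q+1)\}e_Q$. Deleting an example with label $q$ affects only inputs with first coordinate $q$, where the coefficient of $e_Q$ stays in $[0,B/m_q]$. So the algorithm is $B$-confusion stable. It has $\widehat{\mathcal C}=0$ and
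$$\|\mathcal C\|^2=B^2\sum_{q<Q}(m_q+1)^{-2}\ge B^2\rho^2/4 .\qquad∎$$

*Remark 1.* In the range of Corollary 2, the guarantee $\Psi(\alpha)\le3\alpha$ takes order $(Q+B\sqrt Q)/\alpha$ examples per class. For label-free losses it takes order $B\sqrt Q/\alpha$.

*Remark 2.* The parameter $\tau$ differs from the variance parameter $\sum_q1/m_q$ that appears in [10] and in row-by-row arguments. For $m_q=q+1$ we have $\tau<1$, while that sum grows like $\ln Q$.

*Remark 3.* When $Q/n$ is a large multiple of $\alpha$, Theorem 1 and (2) show that, for our algorithm, the operator norm of $\mathcal C-\widehat{\mathcal C}$ has the order of its Frobenius norm. Under Definition 1 alone, no matrix concentration inequality can improve on treating the rows separately, even for classifiers with small empirical confusion.

### 3.4 Proof of Theorem 1

**Step 1: choosing the classes.** Let $p$ satisfy $\tau=p/m_p$, and put
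$$n=m_p,\qquad k=\max\{1,\lfloor p/3\rfloor\},\qquad t=\lfloor\alpha n/12\rfloor,\qquad S=\{p-k+1,\dots,p\}.$$
Every $q\in S$ satisfies $q\ge p/2$ and $m_q\ge q/\tau$. Together with the assumption on $m^*$, this gives
$$\frac n2\le m_q\le n\quad(q\in S),\qquad \frac kn\ge\frac\tau5,\qquad t\ge\frac{\alpha n}{24}\ge\ln Q,\qquad t\ge2 .\tag{3}$$
Since $2k+1\le Q$, we may choose a set $S'$ of $k$ labels disjoint from $S$, and a further label $o\notin S\cup S'$. We identify $S'$ with the cyclic group $\mathbb Z_k$.

**Step 2: the algorithm.** An input is a triple
$$x=(q,c,\xi)\in\mathcal Y\times\{1,\dots,n\}\times\mathbb Z_k^t .$$
We call $q$ its *tag* and $c$ its *cell*. Under $P_q$, the tag is $q$ and $(c,\xi)$ is uniform.

Given any sample, define for $q\in S$ and $c\le t$ the following elements of $\mathbb Z_k$:
$$a_{qc}=\sum_{i:\,y_i=q,\ c_i=c}\xi_i(c),\qquad T_c=\sum_{i:\,y_i=o}\xi_i(c)+\sum_{r\in S}a_{rc},\qquad J_{qc}=T_c-a_{qc}.$$
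Empty sums are zero. Note that $J_{qc}$ is a label in $S'$ that does not depend on the examples with label $q$. The algorithm returns
$$h(q,c,\xi)=\begin{cases}e_q+2e_{J_{qc}}&\text{if }q\in S\text{ and }c\le t,\\ e_q&\text{otherwise.}\end{cases}\tag{4}$$

**Step 3: stability.** Delete an example with label $y$. If $y\notin S\cup\{o\}$, then $h$ does not change. Otherwise, consider any input $x$.

- If $x$ has tag $y$, then $h(x)$ does not change.
- If $x$ has another tag, then $h_y(x)=0\le h_j(x)$ for all $j$, before and after the deletion. All off-diagonal entries of $L(h,x,y)$ equal one in both cases.

Thus $B=0$.

At an input with tag $q$, the row $L(h,x,q)$ is $e_{J_{qc}}$ in the first case of (4), and zero in the second. This is the $0$–$1$ loss row of $\arg\max_jh_j$, and it is normalized. Deleting a training example leaves the scores at that example unchanged. Property 1 follows.

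**Step 4: the law of the training scores.** Condition on all the cells $c_i$. Call a pair $(q,c)\in S\times\{1,\dots,t\}$ *occupied* if some example of class $q$ lies in cell $c$, and *empty* otherwise.

The $a_{qc}$ of occupied pairs are independent and uniform. The contribution of class $o$ makes $(T_c)_{c\le t}$ uniform and independent of them. Hence the $J_{qc}$ of occupied pairs are independent and uniform on $S'$.

Define $h^0$ by (4), using labels $J^0_{qc}$ that are independent, uniform on $S'$, and independent of the sample. Training scores involve only occupied pairs, so they have the same law under $h^0$ as under $\mathcal A_{\mathbf Z}$.

**Step 5: the empirical matrix is small.** By Step 4, we may compute $\widehat{\mathcal C}$ with $h^0$.

For $q\in S$, let $Y_q$ count the misclassified examples of class $q$. This is a binomial variable with mean at most $t$, so $\mathbb E2^{Y_q}\le e^t$.

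For $j\in S'$, let $Y_j$ count the examples wrongly assigned to $j$, and let $\nu_j$ count the pairs with $J^0_{qc}=j$. Given $J^0$, the variable $Y_j$ is a sum of independent Bernoulli variables with total mean at most $\nu_j$. Since $\nu_j$ is binomial with parameters $kt$ and $1/k$,
$$\mathbb E2^{Y_j}\le\mathbb Ee^{\nu_j}\le e^{(e-1)t}\le e^{2t}.$$

Let $Y$ be the largest of these $2k$ counts. Since $2k\le Q\le e^t$, we obtain $\mathbb P(Y\ge s)\le e^{3t}2^{-s}$ for all $s$. Using (3), it follows that
$$\mathbb P(Y>6t)\le e^{-t}\le\frac1Q,\qquad \|Y\|_{L_2}\le\frac{3t+\sqrt2}{\ln2}\le6t .$$
All row and column sums of $\widehat{\mathcal C}$ are at most $2Y/n$, so $\|\widehat{\mathcal C}\|\le2Y/n$. Since $12t/n\le\alpha$, this proves the claims on $\widehat{\mathcal C}$ in properties 2 and 3.

Proposition 1, applied conditionally on $J^0$, now gives $\|\mathcal C^0\|_{\rm rms}\le\alpha$. This completes property 4.

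**Step 6: the true matrix is large.** If $(q,c)$ is empty, then $a_{qc}=0$ and $J_{qc}=T_c$. Each empty pair therefore contributes mass $1/n$ to the submatrix of $\mathcal C$ with rows in $S$ and columns in $\{T_1,\dots,T_t\}$. Let $N$ be the number of empty pairs. Testing $\mathcal C$ on the indicator vectors of these two sets gives
$$\|\mathcal C\|\ge\frac N{n\sqrt{kt}}.$$
A pair is empty with probability at least $(1-1/n)^n\ge1/4$. By (3),
$$\mathbb E\|\mathcal C\|\ge\frac{\sqrt{kt}}{4n}\ge\frac14\sqrt{\frac{\alpha\tau}{120}}\ge\frac{\sqrt{\alpha\tau}}{44}.$$

Finally, $N$ is a sum of $k$ independent variables in $[0,t]$, one for each class in $S$. Hoeffding's inequality gives $\mathbb P(N\le kt/8)\le e^{-k/32}$. If $\tau\ge7\alpha$, then $k\ge7\alpha n/5\ge32\ln Q$, and property 3 follows. ∎

### 3.5 Proof of Theorem 2

We begin with a standard moment estimate.

**Lemma 1.** *Martingale differences $\eta_i$ in a Euclidean space satisfy*
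$$\Big\|\sum_i\eta_i\Big\|_{L_4}^2\le4\sum_i\|\eta_i\|_{L_4}^2 .$$
*If a vector function $g$ of $n$ independent variables moves by at most $\beta$ when one variable is replaced, then*
$$\|g-\mathbb Eg\|_{L_2}\le\beta\sqrt n,\qquad\|g-\mathbb Eg\|_{L_4}\le2\beta\sqrt n .$$

*Proof.* Let $W$ be a partial sum and $\eta$ the next difference, with $L_4$ norms $a$ and $b$. In the expansion of $|W+\eta|^4$, the term linear in $\eta$ has mean zero. Hölder's inequality gives
$$\mathbb E|W+\eta|^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2,$$
and the first claim follows by induction. For the second, use the Doob martingale of $g$, whose differences are orthogonal and bounded by $\beta$. ∎

We next remove the dependence of each row on its own class. For each fixed $x\in\mathcal X_q$, put $\bar f_q(x)=\mathbb E_qf_q(x)$ and $u_q(x)=f_q(x)-\bar f_q(x)$. By (1) and Lemma 1, even conditionally on the other classes,
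$$\|u_q(x)\|_{L_2}\le2B/\sqrt{m_q},\qquad\|u_q(x)\|_{L_4}\le4B/\sqrt{m_q}.\tag{5}$$
Define matrices $V$ and $R$ by
$$V_q=P_q\bar f_q-\frac1{m_q}\sum_{i:y_i=q}\bar f_q(X_i),\qquad \mathcal C-\widehat{\mathcal C}=V+R .$$
The following lemma is a vector form of the second moment argument for stable algorithms [6, 7].

**Lemma 2.** $(\mathbb E\|R\|_F^2)^{1/2}\le9B\rho$.

*Proof.* Fix $q$ and condition on the other classes. Write $n=m_q$ and $\beta=2B/n$. Let $\mathbb E^i$ integrate over the single training input $X_i$ of class $q$. Put $u^i(x)=\mathbb E^iu_q(x)$ and $g_i=P_qu^i-u^i(X_i)$.

Since $|u_q-u^i|\le\beta$ pointwise, we have $|R_q-\frac1n\sum_ig_i|\le2\beta$. Also $\mathbb E^ig_i=0$, and $\mathbb E|g_i|^2\le n\beta^2$ by (5). For $i\ne j$, the centering gives
$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-\mathbb E^jg_i,\ g_j-\mathbb E^ig_j\rangle\le4\beta^2 .$$
Hence $\|R_q\|_{L_2}\le(2+\sqrt5)\beta\le9B/m_q$. Square and sum over $q$. ∎

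The parameter $\tau$ enters through two deterministic facts. The first is a form of Hardy's inequality [15].

**Lemma 3.** *(a) If $G$ is a matrix with $0\le G_{qj}\le1/m_q$ and row sums at most $\mu$, then $\|G\|\le2\sqrt{\mu\tau}$.*

*(b) For all $b,\theta>0$,*
$$\sum_{q:\,m_q\ge b}m_q^{-1-\theta}\le(1+1/\theta)\,\tau\, b^{-\theta}.$$

*Proof.* (a) We have
$$0\le\langle G_q,G_r\rangle\le\frac{\mu}{\max(m_q,m_r)}\le\frac{\mu\tau}{\max(q,r)}.$$
Since $\sum_rr^{-1/2}/\max(q,r)\le4q^{-1/2}$, the Schur test gives $\|GG^\top\|\le4\mu\tau$.

(b) Write $m_q^{-1-\theta}=(1+\theta)\int_{m_q}^\infty s^{-2-\theta}\,ds$, and use $\#\{q:m_q\le s\}\le\tau s$. ∎

We now prove the theorem.

**Step 1: an entrywise comparison.** Put $s_{qj}=P_q\bar f_{qj}^{\,2}$ and $d_{qj}=P_qu_{qj}^2$. Normalization gives
$$\sum_js_{qj}\le1,\qquad s_{qj}\le2\,\mathcal C_{qj}+2d_{qj}.$$
Define
$$E_{qj}=(V_{qj}-s_{qj}/8)_+,\qquad F_{qj}=(V_{qj})_+\,\mathbb I\{d_{qj}>s_{qj}/4\}.$$
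If $d_{qj}\le s_{qj}/4$, then $s_{qj}\le4\,\mathcal C_{qj}$. So $V\le\mathcal C/2+E+F$ entrywise, and hence $0\le\mathcal C\le2(\widehat{\mathcal C}+E+F+R)$. This gives
$$\|\mathcal C\|\le2\|\widehat{\mathcal C}\|+2\|E\|+2\|F\|_F+2\|R\|_F.\tag{6}$$

To study row $q$, we condition on the other classes, write $n=m_q$, and drop the index $q$. The function $\bar f$ and the numbers $s_j$ are then fixed. Coordinates with $s_j=0$ have $V_j=0$ almost surely and are ignored.

Independent nonnegative variables $W_i$ satisfy $\mathbb P(\sum_i(\mathbb EW_i-W_i)\ge z)\le\exp(-z^2/(2\sum_i\mathbb EW_i^2))$ for $z>0$ [16]. Thus
$$\mathbb P(V_j\ge z)\le\exp\big(-nz^2/(2s_j)\big).\tag{7}$$

**Step 2: bounding $F$.** Integrating (7) gives $\mathbb E(V_j)_+^4\le8s_j^2/n^2$. The Cauchy–Schwarz and Markov inequalities, followed by (5), give
$$\sum_j\mathbb EF_j^2\le\frac{2\sqrt8}n\sum_j\sqrt{s_j\,\mathbb Ed_j}\le\frac{2\sqrt8}n\Big(\sum_j\mathbb Ed_j\Big)^{1/2}\le12Bn^{-3/2}.$$
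For $B>0$, sum over the classes. Use $Bm_q^{-3/2}\le B^2m_q^{-2}$ when $m_q\le B^2$, and Lemma 3(b) with $b=B^2$ for the other classes. We obtain
$$\mathbb E\|F\|_F^2\le12(B^2\rho^2+3\tau).\tag{8}$$
For $B=0$ we have $F=0$, so (8) holds as well.

**Step 3: bounding $E$.** Cut the row into layers $l=0,1,2,\dots$, by setting
$$E_j^{(l)}=\min\{1/n,\ (E_j-l/n)_+\},\qquad M_l=\sum_jE_j^{(l)},\qquad\mu_l=e^{-l/8}.$$
The layers sum to $E$.

We claim that $\mathbb EM_l\le\mu_l$. For $l=0$, this follows from $\sum_j(V_j)_+\le1$. For $l\ge1$, inequality (7) and the bound $e^{-1/(2x)}\le x$ give
$$\mathbb EE_j^{(l)}\le\frac1n\exp\Big(-\frac{(ns_j/8+l)^2}{2ns_j}\Big)\le\frac{\mu_l}n\,e^{-1/(2ns_j)}\le\mu_ls_j ,$$
and we sum over $j$.

Replacing one input moves the row of $V$ by at most $2/n$ in $\ell_1$ norm, so it moves $M_l$ by at most $2/n$. By Lemma 1,
$$\mathbb E(M_l-\mu_l)_+\le\min\{\mu_l,\ 2/\sqrt n\}\le\sqrt{2\mu_l}\,n^{-1/4}.$$

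Split the row $E^{(l)}$ into $G^{(l)}=\min\{1,\mu_l/M_l\}E^{(l)}$ and a remainder $H^{(l)}$. The remainder has entries in $[0,1/n]$ and total mass $(M_l-\mu_l)_+$. Therefore
$$\mathbb E|H^{(l)}|^2\le\sqrt{2\mu_l}\,n^{-5/4}.$$

Now reassemble the rows into matrices. Lemma 3(a) gives $\|G^{(l)}\|\le2\sqrt{\mu_l\tau}$. Lemma 3(b), with $b=1$, gives $\mathbb E\|H^{(l)}\|_F^2\le5\sqrt{2\mu_l}\,\tau$. Both bounds decay geometrically in $l$, so $\|E\|_{\rm rms}\le K\sqrt\tau$. Together with (6), (8) and Lemma 2, this proves the first claim.

**Step 4: the balanced case.** We return to full expectations. Exchanging a test input with a training input $X_i$ of class $q$, and using (1), we get
$$n\,\mathbb E|V_q|^2\le\mathbb EP_q|\bar f_q|^2\le\mathbb EP_q|f_q|^2\le2\,\mathbb E|f_q(X_i)|_1+8B^2/n^2 .$$
Average over $i$ and sum over $q$. The entries of $\widehat{\mathcal C}$ sum to at most $Q\|\widehat{\mathcal C}\|$, and $n\ge2$. Hence
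$$\mathbb E\|V\|_F^2\le2Q\|\widehat{\mathcal C}\|_{\rm rms}/n+4B^2\rho^2 .$$
Lemma 2 now gives (2). ∎

### 3.6 Proof of Theorem 3

In the algorithm of Theorem 1, any two classes of $S$ influence each other's rows. The next inequality isolates this effect in a single term $\Gamma$. Its proof applies the Hoeffding–Efron–Stein decomposition [17] to the entries of a Gram matrix.

**Lemma 4 (Mutual influence inequality).** *Let $V$ be any bounded matrix function of the sample, with rows $V_1,\dots,V_Q$. Put $\Sigma_q=\mathbb E_qV_qV_q^\top$ and $\Sigma=\sum_q\Sigma_q$, and define*
$$\sigma^2=\mathbb E\|\Sigma\|_F^2,\qquad\Delta^2=\sum_q\mathbb E|V_q|^4,\qquad\Gamma^2=\sum_{q\ne r}\mathbb E\langle V_q-\mathbb E_rV_q,\ V_r-\mathbb E_qV_r\rangle^2 .$$
*Then $(\mathbb E\|V\|^4)^{1/4}\le3\sqrt\sigma+\sqrt\Delta+\sqrt\Gamma$.*

*Proof.* Define $s\geq0$ by
$$s^4=\mathbb E\|V^\top V\|_F^2=\sum_{q,r}\mathbb E\langle V_q,V_r\rangle^2,$$
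so that $\mathbb E\|V\|^4\le s^4$. For $q\ne r$, write $a=\mathbb E_rV_q$ and $b=\mathbb E_qV_r$. Then
$$\langle V_q,V_r\rangle=\langle a,V_r\rangle+\langle V_q,b\rangle-\langle a,b\rangle+\langle V_q-a,V_r-b\rangle .\tag{9}$$

Neither $a$ nor $\Sigma_r$ depends on class $r$. By Jensen's inequality,
$$\mathbb E\langle a,V_r\rangle^2=\mathbb E\,a^\top\Sigma_ra\le\mathbb E\,V_q^\top\Sigma_rV_q .$$
The sum over $q\ne r$ is at most $\mathbb E\operatorname{tr}(V^\top V\Sigma)\le s^2\sigma$. The second term of (9) is symmetric to the first.

For the third term, condition on all classes except $q$ and $r$. Then $a$ and $\Sigma_r$ depend only on class $q$, while $b$ and $\Sigma_q$ depend only on class $r$. With conditional expectations throughout,
$$\mathbb E\langle a,b\rangle^2=\operatorname{tr}(\mathbb Eaa^\top\,\mathbb Ebb^\top)\le\operatorname{tr}(\mathbb E\Sigma_q\,\mathbb E\Sigma_r)=\mathbb E\operatorname{tr}(\Sigma_q\Sigma_r).$$
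After removing the conditioning, the sum over $q\ne r$ is at most $\sigma^2$.

Minkowski's inequality now gives $s^2\le\Delta+2s\sqrt\sigma+\sigma+\Gamma$. Equivalently, $(s-\sqrt\sigma)^2\le2\sigma+\Delta+\Gamma$, and the claim follows. ∎

We apply the lemma to the matrix $V$ of Section 3.5. Write $\chi=\|\mathcal C\|_{\rm rms}$ and $w=(1/m_q)_q$, so that $|w|=\rho$.

**Step 1: bounding $\sigma$.** A nonnegative vector $v$ with $|v|_1\le1$ satisfies $vv^\top\preccurlyeq\operatorname{diag}(v)$, by the Cauchy–Schwarz inequality. Since $\bar f_q=f_q-u_q$,
$$\Sigma_q\preccurlyeq\frac1{m_q}P_q\bar f_q\bar f_q^\top\preccurlyeq\frac2{m_q}\big(\operatorname{diag}(\mathcal C_q)+P_qu_qu_q^\top\big).\tag{10}$$
Let $\Theta=\sum_qP_q|u_q|^2/m_q$. By (5), $\|\Theta\|_{L_2}\le16B^2\rho^2$.

On positive semidefinite matrices, the Frobenius norm is monotone and is bounded by the trace. Summing (10) therefore gives $\|\Sigma\|_F\le2|\mathcal C^\top w|+2\Theta$. Hence
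$$\sigma\le2\rho\chi+32B^2\rho^2 .$$

**Step 2: bounding $\Delta$.** Given the other classes, $V_q$ is the average of $m_q$ independent copies of a centered vector $\eta$ with $|\eta|^2\le2$ and $\mathbb E_q|\eta|^2=m_q\operatorname{tr}\Sigma_q$. Expanding the fourth power,
$$\mathbb E_q|V_q|^4\le3(\operatorname{tr}\Sigma_q)^2+2m_q^{-2}\operatorname{tr}\Sigma_q\le4(\operatorname{tr}\Sigma_q)^2+m_q^{-4}.$$
Since $\operatorname{tr}\Sigma_q\le1/m_q$, we always have $\Delta\le3\rho$.

In the balanced case, (10) shows that the vector $(\operatorname{tr}\Sigma_q)_q$ has Euclidean norm at most $2|\mathcal C\mathbf 1|/n+2\Theta\le2\rho\|\mathcal C\|+2\Theta$. In that case,
$$\Delta\le4\rho\chi+64B^2\rho^2+\rho^2 .$$

**Step 3: bounding $\Gamma$.** This is the only step that uses Definition 2. Fix $q\ne r$, and let $\Pi$ set coordinates $q$ and $r$ to zero. The diagonal of $V$ vanishes, so
$$\langle V_q-\mathbb E_rV_q,\ V_r-\mathbb E_qV_r\rangle=\langle\Pi(V_q-\mathbb E_rV_q),\ \Pi(V_r-\mathbb E_qV_r)\rangle .$$

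For label-free losses, $\Pi f_q(x)=\Pi f_r(x)$ at every $x$. Condition (1) for class $r$ therefore controls the influence of class $r$ on $\Pi f_q$. Put $g=\Pi(\bar f_q-\mathbb E_r\bar f_q)$. By Lemma 1 and Jensen's inequality,
$$\|g(x)\|_{L_4}\le4B/\sqrt{m_r}\qquad(x\in\mathcal X_q).$$
The function $g$ does not depend on class $q$, and
$$\Pi(V_q-\mathbb E_rV_q)=\frac1{m_q}\sum_{i:y_i=q}\big(P_qg-g(X_i)\big).$$
If the other classes are revealed first, the summands are martingale differences. Each has $L_4$ norm at most $8B/\sqrt{m_r}$. A second use of Lemma 1 gives
$$\|\Pi(V_q-\mathbb E_rV_q)\|_{L_4}\le\frac{16B}{\sqrt{m_qm_r}}.$$
The same holds with $q$ and $r$ exchanged. By the Cauchy–Schwarz inequality,
$$\Gamma^2\le\sum_{q\ne r}\frac{(16B)^4}{m_q^2m_r^2}\le(16B\rho)^4 .$$

**Step 4: conclusion.** Lemmas 2 and 4 give
$$\|\mathcal C-\widehat{\mathcal C}\|_{\rm rms}\le K\big(\sqrt{\rho\chi}+\sqrt\rho+(1+B)\rho\big),$$
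without the term $\sqrt\rho$ in the balanced case. Now use $\chi\le\|\widehat{\mathcal C}\|_{\rm rms}+\|\mathcal C-\widehat{\mathcal C}\|_{\rm rms}$ and $K\sqrt{\rho\chi}\le\chi/2+K^2\rho/2$, and rearrange. ∎

*Remark 4.* The proof shows two ways to obtain Theorem 3 for arbitrary losses.

- Strengthen Definition 1 so that deleting the $i$th example moves *every* row $L(\cdot,x,y)$ by at most $B/m_{y_i}$. Step 3 then works without $\Pi$.
- Keep Definition 1, and require that for each pair $q\ne r$, either $f_q$ ignores class $r$ or $f_r$ ignores class $q$. Then $\Gamma=0$.

Hidden confusion therefore requires classes that influence one another in both directions.

## 4 Analysis of Existing Algorithms

We return to the two SVMs studied in [1]. Their stability holds at the level of the scores, which lets us apply Theorem 3 to their predictions.

### 4.1 Hilbert Space Regularized Algorithms

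Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel is at most $\kappa^2$ on the diagonal. Consider the class-weighted objective
$$\sum_i\frac1{m_{y_i}}\ell(h(x_i),y_i)+\mu\sum_q\|h_q\|_{\mathcal H}^2,$$
minimized over $h\in\mathcal H^Q$ with $\sum_qh_q=0$. Assume that $\ell(\cdot,y)$ is convex and $\Lambda$-Lipschitz for the Euclidean norm.

We use the argument of [2]. Let $h$ and $h'$ be the minimizers before and after one input of class $q$ is replaced. Adding the two strong convexity inequalities gives
$$2\mu\|h-h'\|_{\mathcal H^Q}^2\le2\Lambda\kappa\|h-h'\|_{\mathcal H^Q}/m_q .$$
Hence $|h(x)-h'(x)|\le\Lambda\kappa^2/(\mu m_q)$ for every $x$.

Predict a label drawn from $\pi(h(x))$, where $\pi$ is any $1$-Lipschitz map into the probability simplex, such as the Euclidean projection. The losses $\pi_j(h(x))$ are label-free and normalized, and (1) holds with $B=\Lambda\kappa^2/(2\mu)$. Below, $\mathcal C$ and $\widehat{\mathcal C}$ are the confusion matrices of this randomized predictor, rather than the hinge loss matrices of [1], and the classes are balanced.

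### 4.2 Lee, Lin and Wahba Model

Here $\ell(v,y)=\sum_{j\ne y}(v_j+\frac1{Q-1})_+$, so $\Lambda\le\sqrt Q$, and $\mu$ is the regularization parameter $\lambda$. Theorem 3 gives
$$\|\mathcal C\|_{\rm rms}\le2\|\widehat{\mathcal C}\|_{\rm rms}+K\Big(1+\frac{\sqrt Q\,\kappa^2}\lambda\Big)\frac{\sqrt Q}n .$$

### 4.3 Weston and Watkins Model

Here $\ell(v,y)=\sum_{j\ne y}(1-v_y+v_j)_+$, so $\Lambda\le Q$. When the scores sum to zero, the regularizer $\lambda\sum_{p<q}\|h_p-h_q\|_{\mathcal H}^2$ equals $\lambda Q\sum_q\|h_q\|_{\mathcal H}^2$. Thus $\mu=\lambda Q$, and
$$\|\mathcal C\|_{\rm rms}\le2\|\widehat{\mathcal C}\|_{\rm rms}+K\Big(1+\frac{\kappa^2}\lambda\Big)\frac{\sqrt Q}n .$$
For fixed $\kappa^2/\lambda$, order $\sqrt Q$ examples per class suffice. Theorem 1 shows that confusion stability for the pairwise loss alone could not give a guarantee at this sample size.

## 5 Discussion and Conclusion

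Confusion stability tests each row of the confusion matrix against the examples of its own class. We have shown what this condition guarantees about the norm of the true matrix. For general losses, the classes can jointly conceal a large component of that matrix, unless the $k$th smallest class has of order $k$ examples for every $k$. For label-free losses, the same condition also limits the interaction between classes, and the requirement drops to $\sum_qm_q^{-2}=O(1)$.

Several questions remain. Our upper bounds are in mean square, and we have not determined their optimal tails. For unequal class sizes, the rates are sharp at each fixed empirical level $\alpha$, but their dependence on $\alpha$ is not settled. Finally, the construction uses the saturation of the truncated pairwise loss. Can confusion be hidden to the same extent under a convex margin loss?
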